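# An identifiability dichotomy and a speed limit for the minimization principle of diurnal fish migration

Claude

*Autonomous unpublished manuscript*

**Abstract**

The intraday count of migrating fish has been modeled by a square-root diffusion whose biological clock minimizes an energy with an exponent $m$ and a time-dependent weight $w$. We determine exactly when the counts identify this energy. We assume constant volatility and a smooth positive source and weight. The sunrise law has finite mean, and the sunset law is any law reachable at finite cost. We first show that the optimal bridge is unique in law and that its clock never runs faster than that of the bridge pinned at zero. We then prove that the law of the optimal bridge determines $(m,w)$ if and only if the sunset law lies outside an explicit one-parameter family. This family comes from the pinned bridge, its linearly penalized versions, and the idle clock. Outside it, with the source and volatility known, one continuously recorded day on which the clock runs almost surely determines $m$, and determines $w$ until the clock stops.

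**Keywords**

Diurnal fish migration, Schrödinger Bridge, Inverse optimal control, Identifiability, Porous medium equation

## 1. Introduction

This paper asks whether the energy that migrating fish are supposed to minimize can be read from their counts. The answer depends on the distribution of the count at sunset.

### 1.1 Problem background

Yoshioka [1] described the unit-time count of juvenile *Ayu* by a square-root diffusion that vanishes at sunrise and sunset. Its drift and noise are driven by a common biological clock whose rate blows up at sunset. The model has since been applied to several timescales [2] and extended to random starting and ending times [3].

In [4], the singular rate was derived as the optimal control for an energy with an exponent $m$ and a weight $w$, and it was proposed to classify species by their energies. That paper closes with two open problems, among others: to randomize the initial and terminal counts despite the degenerate noise, and to decide whether count data identify $w$. The second decides the empirical content of the principle, because the weight in [4] is computed from the fitted clock after $m$ has been chosen.

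Control problems with two prescribed marginals belong to semimartingale transport, for which Tan and Touzi [5] proved existence and duality. The closest work to our forward problem is by Huesmann and Trevisan [6]. For martingales with a power cost, they showed that suitable solutions of a porous medium equation generate optimizers. Explicit optimizers for two-point terminal laws appear in [7], and dual attainment under partial marginal constraints in [8]. These results do not supply the regularity of the optimal control that our inverse problem needs.

Inverse optimal control goes back to Kalman [9], and its solution is typically not unique. A recent formulation through Schrödinger problems proves the existence of a best-fitting cost and leaves uniqueness open [10].

### 1.2 Aim and contribution

We solve both problems for constant volatility.

**Theorem 1** treats all sunrise and sunset laws that can be joined at finite cost, the former having finite mean. The optimal bridge is unique in law. Its clock is a continuous function of time and positive count, and is smooth wherever it runs. The singular rate of [4] is an upper bound for all these clocks, whatever the two laws are.

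**Theorem 2** is the main result. The law of the counts determines $(m,w)$ unless the sunset law belongs to a one-parameter family. Inside that family, a continuum of energies produces the same law. Apart from the idle clock, the family consists precisely of the cases solved in [4]. Outside it, if the source and volatility are known, a single continuous record on which the clock runs already determines $m$.

The idea of reading the curvature of a cost from fluctuations of an optimal decision is familiar from Euler equations in econometrics [11]. The new point is a rigidity property: a clock that depends on the count cannot satisfy the optimality equations of two different exponents.

**Section 2** recalls the model. **Section 3** states the results. **Section 4** discusses their meaning for *Ayu*, and **Section 5** concludes. The proofs are in the **Appendix**.

## 2. Diffusion bridge

### 2.1 The model

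Sunrise is time $0$ and sunset is time $T>0$. The unit-time count $X\ge0$ follows

$$dX_t=(a_t-u_tX_t)\,dt+\sigma\sqrt{u_tX_t}\,dB_t,\qquad 0<t<T, \tag{1}$$

where $B$ is a Brownian motion and the control $u\ge 0$ is the rate of the clock. With $p=m+1$, the energy of [4] is

$$J(u)=\mathbb E\int_0^T\frac{X_tu_t^{p}}{p\,w_t}\,dt. \tag{2}$$

***Assumptions***

(a) The volatility $\sigma>0$ is constant. The source $a$ is positive and smooth ($C^\infty$) on $[0,T]$.

(b) The exponent $m$ is positive. The weight $w$ is positive and smooth on $[0,T)$, with $w_0=1$ and $\int_0^Tw_t^{1/m}dt<\infty$.

(c) The law $\mu$ of $X_0$ has finite mean.

### 2.2 Deterministic clocks

For $\eta\in[0,\infty]$, set

$$h^\eta_t=w_t^{1/m}\Big(\eta^{1/m}+\frac1p\int_t^Tw_s^{1/m}ds\Big)^{-1},\qquad h=h^0,\qquad h^\infty=0. \tag{3}$$

For $0<\eta<\infty$, the clock $h^\eta$ minimizes $J+\mathbb E[X_T]/\eta$, while $h$ pins $X_T$ at zero [4]. We write $\nu_\eta$ for the law of $X_T$ under $h^\eta$. Its mean increases strictly with $\eta$, so this family contains at most one law with a given mean.

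The clocks with $\eta<\infty$ are exactly the positive solutions on $[0,T)$ of

$$\frac{u'}{u}-\frac{u}{m+1}=\frac{w'}{m\,w}, \tag{4}$$

because (4) says that $(w^{1/m}/u)'=-w^{1/m}/p$.

### 2.3 Inverse perspective

Given a positive deterministic clock $u$ and any exponent, (4) can be solved for the weight:

$$w_t=\Big(\frac{u_t}{u_0}\Big)^m\exp\Big(-\frac{m}{m+1}\int_0^tu_s\,ds\Big). \tag{5}$$

This is the design formula of [4]. It also shows that many energies explain the same clock. We ask whether this ambiguity is intrinsic to the principle.

## 3. Control problem

### 3.1 Schrödinger Bridge with general laws

Let $\nu$ be a probability law on $[0,\infty)$. An admissible control consists of a filtered probability space, a Brownian motion $B$, a progressive process $u\ge0$, and a continuous adapted process $X\ge0$ satisfying (1), with $\int_0^Tu_tX_tdt<\infty$ almost surely.

**Problem S:** *minimize $J(u)$ over admissible controls with $X_0\sim\mu$ and $X_T\sim\nu$.*

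We fix $a,\sigma,T$. We call $\mathcal M=(m,w,\mu,\nu)$ a *model* if the Assumptions hold and the value $V$ of Problem S is finite. A model is *exceptional* if $\nu=\nu_\eta$ for some $\eta\in[0,\infty]$. We impose neither a Feller condition nor any regularity on $\mu$ and $\nu$.

### 3.2 The optimal clock

For a smooth positive function $U(t,x)$, define

$$\mathcal E_m[U]=\frac{U_t+aU_x}{U}+\frac{\sigma^2}{2}x\Big(U_{xx}+m\frac{U_x^2}{U}\Big)+(\sigma^2-x)U_x-\frac{U}{m+1}. \tag{6}$$

Subscripts on functions of two variables denote partial derivatives.

***Theorem 1 (Optimal bridge and speed limit)***

*For every model, Problem S has a minimizer, and all minimizers give $X$ the same law. There is a continuous function $U:[0,T)\times(0,\infty)\to[0,\infty)$ with the following properties.*

*(a) Every minimizer satisfies $u_t=U(t,X_t)$, $dt\otimes d\mathbb P$-almost everywhere on $\{X_t>0\}$.*

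*(b) We have $U(t,x)\le h_t$. Unless $\nu=\delta_0$, the inequality is strict everywhere.*

*(c) On $\{U>0\}$, the function $U$ is smooth and*

$$\mathcal E_m[U]=\frac{w'}{m\,w}. \tag{7}$$

*(d) Let $G$ be the set of points of $[0,T)\times[0,\infty)$ near which $U$ is bounded away from zero. Let $\tau\le T$ be the first exit time of $(t,X_t)$ from $G$. The clock stops at $\tau$: almost surely, $u_tX_t=0$ for almost every $t>\tau$.*

***Remark 1*** Equation (7) is a backward porous medium equation with convection, and it reduces to (4) when $U_x=0$. The bound in (b) does not involve $\mu,\nu,a$ or $\sigma$. It implies that, for a given energy and sunrise law, no optimal bridge has a smaller mean count at any time than the pinned one.

### 3.3 Identification of the energy

***Theorem 2 (Identifiability dichotomy)***

*Let $\mathcal M=(m,w,\mu,\nu)$ be a model.*

*(a) If $\mathcal M$ is exceptional, with $\nu=\nu_\eta$, then $h^\eta$ is optimal. For every $\tilde m\in(0,m)$ there is a model $(\tilde m,\tilde w,\mu,\nu)$ with the same optimal law.*

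*(b) If $\mathcal M$ is not exceptional, then every model $\tilde{\mathcal M}$ with the same optimal law has $\tilde m=m$ and $\tilde w=w$ on $[0,T)$.*

*(c) To every model $\mathcal M$ one can attach a Borel set of paths $\Omega_{\mathcal M}$, of probability one under its optimal law, so that the following holds. If $\mathcal M$ is not exceptional and a path with $\tau>0$ lies in both $\Omega_{\mathcal M}$ and $\Omega_{\tilde{\mathcal M}}$, then*

$$\tilde m=m\qquad\text{and}\qquad \tilde w=w\ \text{ on }[0,\tau).$$

*Moreover, a model that is not exceptional satisfies $\mathbb P(\tau>t)>0$ for every $t<T$. If in addition $\mu$ is a point mass, then $\tau>0$ almost surely.*

***Remark 2*** The proof gives a reconstruction rule. Call $t\in(0,\tau)$ *active* if $X_t>0$. At active times, the path determines $U(t,X_t)$ and all derivatives of $U$ at $(t,X_t)$. The condition $\partial_x\mathcal E_{\tilde m}[U](t,X_t)=0$ is a polynomial equation of degree at most two in $\tilde m$. In the setting of (c), the true exponent is the only positive root common to all active times. Equation (7) then gives $w$.

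***Remark 3*** In (b), $a$ and $\sigma$ need not be known. With $q=uX$, the law of $X$ determines the drift $a-q$ and the variance rate $\sigma^2q$. Two different values of $\sigma$ would force $q$ to be deterministic. Since $q$ is not identically zero, $X_T-X_0$ would then be a nondegenerate Gaussian variable independent of $X_0$, contradicting $X_T\ge0$.

## 4. Application

### 4.1 The pinned model of *Ayu*

The clock fitted in [4], with $T=1$ and $\mu=\nu=\delta_0$, is $h_t=(\varepsilon+t)^{-1}+(1-t)^{-1}$. With the weight (5), its cost is

$$C_0(m)=\Big(1+\frac1\varepsilon\Big)^m\int_0^1a_t\Big(\frac{\varepsilon+t}{\varepsilon(1-t)}\Big)^{m/(m+1)}dt. \tag{8}$$

This formula does not involve the volatility, and it is finite for every $m>0$. All exponents therefore explain the fitted bridge equally well.

The choice affects comparisons between years. For $m=1$, the cost in 2024 was reported to be two to three times that in 2023 [4]. The fitted values of $(\varepsilon,\int_0^1a)$ are $(0.1842,\,0.0600)$ in 2023 and $(0.1370,\,0.0661)$ in 2024. By (8), the ratio of the costs tends to about $1.10$ as $m\to0$ and to infinity as $m\to\infty$.

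### 4.2 Positive counts at sunset

Keep $\mu=\delta_0$ and one of these energies, and let $\sigma$ be constant. Put $\bar a=\int_0^1a$. Let $\nu$ be any law on $[0,\bar a]$ other than $\delta_0$ and $\delta_{\bar a}$.

This law is reachable at finite cost. Under $h$, the process $X_t+\int_t^1a$ moves continuously from $\bar a$ to $0$. Draw an independent level from $\nu$ and stop the clock when this process reaches it. Then $X_T\sim\nu$, and the cost is at most (8).

The model is not exceptional. Indeed, for $0<\eta<\infty$ the law $\nu_\eta$ has positive variance, and it is infinitely divisible because its Laplace exponent is linear in $a$. Its support is therefore unbounded.

Theorem 2(c) now applies to almost every day. In particular, moving the pinned sunset count from zero to any small positive value restores identifiability. Theorem 1 also supplies a continuous bridge to such a value, which the construction in [1, Remark 5] does not provide.

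## 5. Conclusion

For constant volatility, the principle of [4] selects a unique bridge between any two laws that can be joined at finite cost, provided the first has finite mean. The pinned clock is the fastest optimal clock. Within the class (2), the counts determine the energy exactly when the sunset law is not one of the $\nu_\eta$. A classification of species by their energies must therefore use the dependence of the clock on the count.

Our results concern continuous records and give no error bound for 10-min data. They also do not cover the time-dependent volatility used in part of [4]. Both questions remain open here.

## Appendix

### A. Preliminaries

Besides standard stochastic calculus and the parabolic maximum principles, we use three known results.

**(T1) Superposition [12].** Let $(\rho_t)_{0\le t\le T}$ be a narrowly continuous curve of probability measures on $\mathbb R$. Suppose it solves the Fokker–Planck equation of $\alpha\partial_y^2+\beta\partial_y$, with Borel coefficients, $\alpha\ge0$, and
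$$\int_0^T\!\!\int\Big(\frac{\alpha}{(1+|y|)^2}+\frac{|\beta|}{1+|y|}\Big)d\rho_t\,dt<\infty.$$
Then the martingale problem has a continuous solution with marginals $\rho_t$.

**(T2) Quasilinear equations [13, Chapters IV–V].** Consider $v_t+(\alpha v_y)_y+\beta v_y+\gamma=0$, with coefficients smooth in $(t,y,v)$ and $\alpha$ between positive constants. All derivatives of a bounded smooth solution at $(t,y)$ are controlled by bounds on the solution and the coefficients in a cylinder $[t,t+r]\times[y-r,y+r]$. These estimates hold up to a terminal time with smooth data. If $\beta$ and $\gamma(\cdot,\cdot,0)$ are bounded and the coefficients have bounded derivatives, the terminal value problem on $\mathbb R$ with $C_c^\infty$ data has a bounded smooth solution.

**(T3) Unique continuation [14].** Let $W$ be a smooth solution of $W_t+\alpha W_{xx}+\beta W_x+\gamma W=0$ in an open rectangle $I_1\times I_2$, with smooth coefficients and $\alpha>0$. If $W$ vanishes on $I_1\times I_2'$ for a nonempty open subinterval $I_2'$, then $W\equiv0$.

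Write $q=uX$. The local martingale $X_t+\int_0^t(q-a)ds$ is bounded below, so

$$\mathbb E\int_0^Tq\,dt\le \mathbb E X_0+\int_0^Ta\,dt,\qquad\text{and hence}\qquad\mathbb E\sup_{t<T}X_t<\infty. \tag{9}$$

In particular, the processes driven by the clocks (3) extend continuously to time $T$.

### B. Proof of Theorem 1

Use $\int_0^tw^{1/m}ds$ as the new time, and divide $u$ and $a$ by $w^{1/m}$. This preserves the form of (1) and (2), with $w\equiv1$ and $h_t=p/(T-t)$. The new source is positive, smooth and integrable on $[0,T)$. We work in this normalization. Set

$$b(t)=\int_t^Ta\,ds,\qquad Y_t=X_t+b(t),\qquad x=y-b(t),\qquad\mathcal A=\frac{\sigma^2}{2}\partial_y^2-\partial_y .$$

Then $dY=-q\,dt+\sigma\sqrt q\,dB$. Unless stated otherwise, functions in this section depend on $(t,y)$, and $\partial_t$ is taken at fixed $y$. With $k(v)=\frac mp v_+^{p/m}$, Young's inequality reads

$$u^p/p-uv+k(v)\ge0\quad(u\ge0),\qquad\text{with equality only for }u=v_+^{1/m}. \tag{10}$$

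***Step 1: Existence and duality.*** This step adapts the approach of [6]. For $\varphi\in C_c^\infty([0,T]\times\mathbb R)$, let

$$\ell(\varphi)=\int\varphi(0,x+b(0))\,\mu(dx)-\int\varphi(T,y)\,\nu(dy),\qquad c(\varphi)=\sup\{x_+k(-\mathcal A\varphi)-\varphi_t\}.$$

For a control with the prescribed marginals, Itô's formula gives

$$J(u)-\ell(\varphi)+Tc(\varphi)=\mathbb E\int_0^T\big[Xu^p/p+q\mathcal A\varphi+\varphi_t+c(\varphi)\big]dt. \tag{11}$$

The integrand is nonnegative by (10). Hence $V^*:=\sup_\varphi\{\ell(\varphi)-Tc(\varphi)\}\le V$.

On $C_0([0,T]\times\mathbb R)^2$, consider the convex functional
$$\Theta(\alpha,\beta)=V^*+T\sup\Big\{x_+k\Big(\frac{\beta}{1+|y|}\Big)-\alpha\Big\}.$$
It is bounded on bounded sets, since $x_+\le|y|$. The map $\varphi\mapsto(\varphi_t,-(1+|y|)\mathcal A\varphi)$ is injective, and $\ell\le\Theta$ on its range. By the Hahn–Banach and Riesz theorems, there are signed measures $\rho$ and $j$, with $\rho$ and $j/(1+|y|)$ finite, such that

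$$\ell(\varphi)=-\int\varphi_t\,d\rho-\int\mathcal A\varphi\,dj, \tag{12}$$

$$\int\gamma\,d\rho+\int v\,dj-\int x_+k(v)\,d\rho\le V^*+T\sup\gamma\qquad(\gamma,v\in C_c).$$

The inequality is the domination by $\Theta$ at $(x_+k(v)-\gamma,\,(1+|y|)v)$. Scaling nonpositive $\gamma$ and $v$ shows that $\rho,j\ge0$. Taking $\gamma=0$ shows that $j$ is a bounded functional on $L^{p/m}(x_+\rho)$. Thus $j=ux_+\rho$ with $0\le u\in L^p(x_+\rho)$. Letting $v$ approach $u^m$ gives $\int x_+u^p/p\,d\rho\le V^*$.

For a smooth cutoff $\chi$ equal to one on $[-1,1]$, we have $\int|\mathcal A(\chi(\cdot/R))|\,dj\to0$ as $R\to\infty$. So no mass is lost in (12), and $\rho=\rho_t\,dt$ for a narrowly continuous curve of probability measures with the prescribed endpoints. By (T1), it is realized by a process $Y$ with $q=u(t,Y)(Y-b)_+$. The process $X=Y-b$ starts nonnegative and increases whenever it is negative, so $X\ge0$. This control is admissible and costs at most $V^*$. Hence $V=V^*$ and a minimizer exists.

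***Step 2: Approximate value functions.*** For large $n$, choose $\varphi$ with $\ell(\varphi)-Tc(\varphi)\ge V-1/n$. Put $c=c(\varphi)$, $S=T-1/n$, $g=\varphi(S,\cdot)$ and $M=\|\mathcal Ag\|_\infty$. For $\epsilon\in(0,1)$, let

$$\xi=x+\epsilon,\qquad k_\epsilon(v)=k\Big(\tfrac12\big(v+\sqrt{v^2+\epsilon^2}\big)\Big).$$

The function $k_\epsilon$ is smooth, with $k_\epsilon\ge k$ and $k_\epsilon'>0$. On $\{0\le t\le S,\ \xi>0\}$ there is a smooth solution of

$$v_t+\mathcal A(\xi k_\epsilon(v))=0,\qquad v(S,\cdot)=-\mathcal Ag, \tag{13}$$

such that

$$-M-Tk_\epsilon(0)\le v\le\min\Big\{M,\Big(\frac{p}{S-t}\Big)^m\Big\}. \tag{14}$$

To see this, expand (13) as
$$v_t+\tfrac{\sigma^2}{2}\xi\,(k_\epsilon(v))_{yy}+(\sigma^2-\xi)(k_\epsilon(v))_y-k_\epsilon(v)=0.$$
Replace $\xi$ here by a smooth function that lies between positive constants and equals $\xi$ on $\{1/R\le\xi\le R\}$. The functions $M$ and $(p/(S-t))^m$ are supersolutions, the latter because it solves $v_t=k(v)$. The function $-M-(S-t)k_\epsilon(0)$ is a subsolution. On the range (14) the equation is uniformly parabolic. After modifying $k_\epsilon$ outside that range, (T2) and the maximum principle give a solution satisfying (14). The local estimates in (T2) let us send $R\to\infty$.

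Define

$$K=\xi k_\epsilon(v),\qquad\phi(t,y)=g(y)-\int_t^SK(s,y)\,ds.$$

Then $\phi_t=K$, and $-\mathcal A\phi=v$ by (13). On $\{x\ge0\}$ we have $|\phi|\le C(1+x)$ and $0\le K-xk(v)\le C\epsilon(1+x)$, where $C$ depends on $\varphi$ but not on $\epsilon$.

The function $W=\varphi-c(S-t)-\phi$ vanishes at time $S$. By the definition of $c$ and the mean value theorem,
$$W_t+x\bar u\,\mathcal AW\ge-C\epsilon(1+x)\qquad\text{on }\{x\ge0\},$$
for a bounded function $\bar u\ge0$. For large $\Lambda$ and any $\delta>0$, the function
$$Z=C\epsilon(S-t)(1+y)+\delta e^{\Lambda(S-t)}(1+y^2)$$
satisfies the opposite strict inequality. If $W-Z$ were positive somewhere, it would attain a positive maximum at some $t<S$. There $(W-Z)_t\le0$, because the domain is preserved when $t$ increases. Also $x\bar u\mathcal A(W-Z)\le0$, trivially so if $x=0$. This is a contradiction. Letting $\delta\to0$ gives
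$$\phi(0,y)\ge\varphi(0,y)-cS-CT\epsilon(1+y).$$

Choose $\epsilon=\epsilon_n\le1/n$ with $CT\epsilon\,\mathbb E(1+Y_0)\le1/n$, and denote the resulting functions by $v^n,K^n,\phi^n$. They do not depend on the choice of a minimizer. Along any minimizer, set
$$\Gamma^n_t=X_tu_t^p/p-q_tv^n(t,Y_t)+K^n(t,Y_t)\ge0 .$$
Apply Itô's formula to $\phi^n$, using (9) to remove the localization. Comparing with the part of (11) on $[0,S]$ gives

$$\mathbb E\int_0^{S}\Gamma^n_tdt=\mathbb E\Big[\int_0^S\frac{Xu^p}{p}dt+g(Y_S)-\phi^n(0,Y_0)\Big]\le\frac2n. \tag{15}$$

***Step 3: Compactness.*** Let $u^n=k_{\epsilon_n}'(v^n)$. By (14), $u^n$ and $K^n/\xi$ are bounded on $\{t\le t_1\}$ for each $t_1<T$, uniformly for large $n$. Equation (13) gives

$$K^n_t+\xi u^n\mathcal AK^n=\frac a\xi K^n. \tag{16}$$

Where $v^n\ge0$, we have $u^n\ge\frac12(K^n/\xi)^{1/p}$. Where $v^n<0$, we have $K^n\le\xi k(\epsilon_n)$. In the variable $z=e^{2y/\sigma^2}$, the operator $\mathcal A$ equals $2\sigma^{-2}z^2\partial_z^2$. Hence, on each compact subset of $D=\{0\le t<T,\ x>0\}$,

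$$0\le K^n\le C,\qquad|K^n_t+\alpha^nK^n_{zz}|\le C,\qquad0\le\alpha^n\le C,$$

and $\alpha^n\ge C^{-1}(K^n)^{1/p}$ wherever $K^n>e_n$. Now $C$ is independent of $n$, and $e_n\to0$.

We use the doubling of variables of Ishii and Lions [15]. On a cylinder $[t_0,t_0+r]\times[z_0-r,z_0+r]\subset D$ with $r\le1$, consider

$$K^n(t,z)-K^n(t,z')-\Lambda|z-z'|^{1/2}-N(z'-z_0)^2-N(t-t_0)^2-e_n .$$

Fix $N>4C/r^2$, take $\Lambda$ large, and suppose the maximum is positive. At a maximum point, $t<t_0+r$, $|z'-z_0|<r/2$ and $0<d:=|z-z'|<r/2$. Therefore

$$K^n_{zz}(t,z)\le-\tfrac\Lambda4d^{-3/2},\qquad K^n_{zz}(t,z')\ge\tfrac\Lambda4d^{-3/2}-2N\ge0,$$

and $K^n_t(t,z)-K^n_t(t,z')\le2Nr$. Since $K^n(t,z)>\Lambda d^{1/2}+e_n$, it follows that
$$\frac1{4C}\Lambda^{1+1/p}d^{\frac1{2p}-\frac32}\le2C+2Nr .$$
As $d<1$, this is false for a large $\Lambda$ independent of $n$. Taking $t=t_0$ and $z'=z_0$, and varying the cylinder, we obtain locally
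$$|K^n(t,z)-K^n(t,z')|\le\Lambda|z-z'|^{1/2}+e_n .$$

For continuity in time, compare $K^n$ on $[t_0,t_1]\times[z_0-\delta,z_0+\delta]$ with
$$K^n(t_1,z_0)\pm\Big[\Lambda\delta^{1/2}+e_n+C\delta^{-2}\big((z-z_0)^2+(2C+1)(t_1-t)\big)\Big].$$
The maximum principle gives $|K^n(t_0,z_0)-K^n(t_1,z_0)|\le\Lambda\delta^{1/2}+e_n+C'\delta^{-2}(t_1-t_0)$. By the Arzelà–Ascoli theorem, a subsequence of $K^n$ converges locally uniformly on $D$ to a continuous function, henceforth denoted by $K$.

***Step 4: Proof of (a)–(c).*** Define $U\ge0$ by $K=\frac mpxU^p$. Then $v^n_+\to U^m$ locally uniformly, and (14) gives $U\le h$. We have $\Gamma^n\ge X[u^p/p-uv^n_++k(v^n)]\ge0$. By (15) and Fatou's lemma, equality holds in (10) with $v=U^m$ almost everywhere on $\{X>0\}$. This proves (a).

Near a point where $U>0$, the equations (13) are uniformly parabolic, uniformly in $n$. By (T2), $v=U^m$ is smooth there and solves

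$$v_t+\mathcal A(xk(v))=0. \tag{17}$$

Dividing by $mv$ and returning to the original variables gives (7). This proves (c).

Suppose that $U=h$ at a point with time coordinate $t_0$. The function $h^m$ also solves (17), and $U^m\le h^m$. By the strong maximum principle, the relatively closed set $\{U=h\}$ contains a cylinder $[t,t+r]\times[y-r,y+r]$ at each of its points $(t,y)$. It therefore contains $D\cap\{t\ge t_0\}$. Then $\frac d{dt}\mathbb EX_t=a_t-h_t\mathbb EX_t$ on $[t_0,T)$. Since $\int_{t_0}^Th=\infty$, we get $\mathbb EX_T=0$. This completes (b).

***Step 5: A stopped clock does not restart.*** We claim that, almost surely, if $K(t,Y_t)=0$ at some $t\in(0,T)$ with $X_t>0$, then $Y$ is constant afterwards.

Let $D_1\subset D_2$ be compact subsets of $D\cap\{t>0\}$. Let $\tau_1$ be the hitting time of $D_1\cap\{K=0\}$ by $(t,Y_t)$, and let $\tau_2$ be the subsequent exit time from $D_2$. Write $L(t,y,q)=q^p/(px^m)$, so that $L(t,Y_t,q_t)=K(t,Y_t)/m$ by (a). For small $\delta>0$, set
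$$\Delta^n(t,y)=\phi^n(t,y)-\phi^n(t-\delta,y)=\int_{t-\delta}^tK^n(s,y)\,ds .$$
By (10) at time $t-\delta$, the drift of $\Delta^n(t,Y_t)$ on $[\tau_1,\tau_2]$ is at most
$$\Gamma^n_t-L(t,Y_t,q_t)+L(t-\delta,Y_t,q_t)\le\Gamma^n_t+C\delta K(t,Y_t).$$
Take expectations between $\tau_1$ and $\theta_s=(\tau_1+s)\wedge\tau_2$ on $\{\tau_1<T\}$. Let $n\to\infty$ using (15), divide by $\delta$, and let $\delta\to0$. The function $\kappa(s)=\mathbb E[K(\theta_s,Y_{\theta_s});\tau_1<T]$ then satisfies $\kappa(s)\le C\int_0^s\kappa$. Hence $\kappa=0$, and $Y$ is constant on $[\tau_1,\tau_2]$. While $Y$ is constant, $X$ increases. Letting $D_2$, and then $D_1$, exhaust $D\cap\{t>0\}$ proves the claim.

***Step 6: Positivity persists backward in time.*** Let $K(t_1,y_0)>0$, $t_0<t_1$ and $y_0\ge b(t_0)$. We claim that $U$ is bounded away from zero near $(t_0,y_0)$.

Choose $\delta>0$ such that $K^n/\xi$ has a positive lower bound on $\{t_1\}\times[y_0-\delta,y_0+\delta]$, uniformly for large $n$. Choose $t_-\in[0,t_0]$ with $b(t_-)\le y_0+\delta/4$, taking $t_-<t_0$ if $t_0>0$. Let $\psi=(\delta^2-(y-y_0)^2)_+^3$. On $\{t_-\le t\le t_1,\ |y-y_0|\le\delta,\ \xi>0\}$,
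$$\mathcal A(\xi\psi)=\xi\mathcal A\psi+\sigma^2\psi'-\psi\ge-C\psi .$$
Indeed, near $y_0-\delta$ both $\mathcal A\psi$ and $\psi'$ are nonnegative. Near $y_0+\delta$ we have $\xi\ge\delta/2$, and $\psi''$ dominates $|\psi'|$. Elsewhere $\psi$ has a positive lower bound.

Since $u^n$ is uniformly bounded, $c_0e^{\Lambda(t-t_1)}\xi\psi$ is a subsolution of (16) for a large $\Lambda$ independent of $n$. It vanishes on the lateral boundary, including $\{\xi=0\}$. For small $c_0>0$ it lies below $K^n$ at time $t_1$. By the maximum principle it lies below $K^n$ throughout. Letting $n\to\infty$ proves the claim.

***Step 7: Proof of (d) and uniqueness.*** On $\{\tau<T\}$, Step 6 gives $K(t,Y_\tau)=0$ for all $t\in(\tau,T)$. Suppose that $Y$ first moves again at a time $\tau'\in[\tau,T)$. The process $e^{2Y/\sigma^2}$ is a continuous local martingale, hence a time-changed Brownian motion. So $Y$ returns to $Y_\tau$ at times $t>\tau'$ arbitrarily close to $\tau'$. At these times $X_t>0$ and $K(t,Y_t)=0$. By Step 5, $Y$ is constant after $\tau'$, a contradiction. This proves (d).

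Next, $xU$, extended by zero at $x=0$, is locally Lipschitz in $x$ on $G$. Only boundary points need an argument. Near such a point, $v=U^m$ lies between positive constants. Regard $v$ as a function of $(t,x)$ and put $\hat v(s,\zeta)=v(t+xs,x\zeta)$ on $[0,1]\times[\frac12,2]$. By (17),
$$\hat v_s+a\hat v_\zeta+\tfrac{\sigma^2}2(\zeta k(\hat v))_{\zeta\zeta}-x(\zeta k(\hat v))_\zeta=0 .$$
By (T2), $xv_x=\hat v_\zeta(0,1)$ is bounded as $x\to0$, which gives the Lipschitz bound.

Every minimizer solves (1) with $u_t=U(t,X_t)\mathbf 1_{\{t<\tau\}}$. On $G$, the drift is locally Lipschitz and the diffusion coefficient is locally $\frac12$-Hölder in $x$. The Yamada–Watanabe criterion [16] gives pathwise uniqueness up to $\tau$, and afterwards $dX=a\,dt$. Pathwise uniqueness implies uniqueness in law [16]. □

### C. Proof of Theorem 2

We return to the original variables $(t,x)$. Call a continuous path $X\ge0$ *regular* for a model if it vanishes on no interval and its dyadic quadratic variation on $[0,t]$ equals

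$$\sigma^2\int_0^{t\wedge\tau}X_sU(s,X_s)\,ds\qquad\text{for every rational }t<T. \tag{18}$$

Almost every optimal path is regular. The first property follows from $a>0$. The second follows from localization and the Borel–Cantelli lemma, since $U\le h$.

For a regular path, the set $I$ of active times is open and dense in $(0,\tau)$. We call $\{(t,X_t):t\in I\}$ the *active graph*. It lies in $\{U>0\}$. By (18), the path has infinite variation on every subinterval of $I$.

***Lemma 1*** *A smooth function that vanishes on the active graph of a regular path vanishes there with all its derivatives.*

*Proof.* Let $F$ be such a function. If $F_x\ne0$ at a point of the graph, the implicit function theorem makes the path smooth on an interval. If $F_t\ne0$, it expresses $t$ locally as a function of $X_t$, so the path is injective, hence monotone, on an interval. Both contradict infinite variation. Thus $F_x$ and $F_t$ vanish on the graph, and induction finishes the proof. □

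***Lemma 2 (Rigidity)*** *Let $\tilde m>0$ with $\tilde m\ne m$. If $\partial_x\mathcal E_{\tilde m}[U]=0$ on the active graph of a regular path, then $U_x=0$ on that graph.*

*Proof.* Put $\tilde p=\tilde m+1$, $x=r^2$, $U=f(t,r)^2$ with $f>0$, and $\omega^2=2/(\sigma^2p\tilde p)$. By (6),

$$\frac{\mathcal E_{\tilde m}[U]-\mathcal E_m[U]}{\tilde m-m}=\frac{\sigma^2}2\frac{xU_x^2}{U}+\frac U{p\tilde p}=\frac{\sigma^2}2\big(f_r^2+\omega^2f^2\big).$$

By (7), $\mathcal E_m[U]$ does not depend on $x$. Hence $f_r(f_{rr}+\omega^2f)$ vanishes on the graph, to infinite order by Lemma 1.

Suppose that $f_r\ne0$ at a point $(t_0,r_0)$ of the graph. Then $f_{rr}+\omega^2f$ vanishes there to infinite order in both variables. The Taylor series at $r_0$ of $f(t_0,\cdot)$ and $f_t(t_0,\cdot)$ are therefore those of two solutions $F$ and $F_1$ of $F''+\omega^2F=0$, with $F\not\equiv0$. In the new variables, (7) reads

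$$rf^2f_r=2f_t+\frac{a}{r}f_r+\frac{3\sigma^2}{4r}f^2f_r+\frac{\sigma^2}4f^2f_{rr}+\frac{(2m+1)\sigma^2}4ff_r^2-\frac{f^3}p-\frac{w'}{mw}f. \tag{19}$$

Set $t=t_0$ and substitute $F$ for $f$ and $F_1$ for $f_t$. Both sides become analytic functions of $r>0$ with the same Taylor series at $r_0$, so they agree for all $r>0$. The right side is bounded as $r\to\infty$. The left side is unbounded, because $F$ is a nonzero sinusoid. This is a contradiction. □

***Lemma 3*** *If the model is not exceptional, then almost every optimal path with $\tau>0$ has an active time at which $U_x(t,X_t)\ne0$.*

*Proof.* Let $t^*\in[0,T]$ be the largest time such that $U(t,\cdot)$ is a positive constant for every $t<t^*$. If $t^*=T$, then $U$ solves (4) and the model is exceptional. Hence $t^*<T$. Also $[0,t^*)\times[0,\infty)\subset G$, so every path has $\tau\ge t^*$.

Take a regular path with $\tau>0$ and $U_x=0$ on its active graph. Fix $t_0\in I$ and a compact interval in $\{U(t_0,\cdot)>0\}$ containing $X_{t_0}$ in its interior. A rectangle over this interval, sufficiently short in time, lies in $\{U>0\}$, and the path stays away from its lateral sides.

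Multiply (7) by $U$ and differentiate in $x$. This shows that $W=U_x$ solves an equation of the type in (T3). By Lemma 1, $W$ vanishes to infinite order on the graph. Hence $W\mathbf 1_{\{x>X_t\}}$ and $W\mathbf 1_{\{x<X_t\}}$ are smooth solutions of the same equation. Each vanishes near one lateral side, so both vanish by (T3).

Thus $U(t_0,\cdot)$ is constant on its interval of positivity, which by continuity must be $(0,\infty)$. Since $I$ is dense, $U$ is independent of $x$ for $t<\tau$. It is positive there because $(t,X_t)\in G$. Therefore $\tau=t^*$, and in particular $t^*>0$.

By (4), $(\log U)_t\ge w'/(mw)$ before $t^*$, so $U(t^*,\cdot)$ is also a positive constant. Since the path leaves $G$ at $t^*$, we must have $X_{t^*}=0$. This event is null. Indeed, on $[0,t^*]$ the process is a square-root diffusion with continuous positive deterministic coefficients. Its affine Laplace transform gives, for some $c>0$,
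$$\mathbb P(X_{t^*}=0)\le\mathbb Ee^{-\lambda X_{t^*}}\le\exp\Big(-c\int_0^{t^*}\frac{\lambda\,ds}{1+\lambda(t^*-s)}\Big)\longrightarrow0\qquad(\lambda\to\infty).\qquad\square$$

***Proof of Theorem 2(c).*** Let $\Omega_{\mathcal M}$ be the set of regular paths. If $\mathcal M$ is not exceptional, remove those with $\tau>0$ and $U_x=0$ on the whole active graph. The resulting Borel set has probability one by Lemma 3.

Let $\mathcal M$ be not exceptional, and take a path in $\Omega_{\mathcal M}\cap\Omega_{\tilde{\mathcal M}}$ with $\tau>0$. By (18), $\tau$ is the time at which the quadratic variation stops increasing, so it is the same for both models. Equation (18) also gives $U=\tilde U$ on the active graph. By Lemma 1, all their derivatives agree there. Consequently
$$\partial_x\mathcal E_{\tilde m}[U]=\partial_x\mathcal E_{\tilde m}[\tilde U]=0$$
on the graph. Since $U_x$ does not vanish on the whole graph, Lemma 2 gives $\tilde m=m$. Equation (7) then gives $\tilde w'/\tilde w=w'/w$ on $I$. By density and $w_0=\tilde w_0=1$, the weights agree on $[0,\tau)$.

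Next suppose that $\tau\le t_1$ almost surely for some $t_1\in(0,T)$. In the normalization of Appendix B, put $\lambda=t_1/T$ and $\hat Y_t=Y_{\lambda t}$. Then $\hat X_t=\hat Y_t-b(t)\ge X_{\lambda t}$ is admissible, with $\hat q_t=\lambda q_{\lambda t}$ and the same endpoints. Its cost is at most $\lambda^mV$. Hence $V=0$, the clock is idle, and $\nu=\nu_\infty$.

A model that is not exceptional therefore has $\mathbb P(\tau>t)>0$ for all $t<T$. Finally, $\tau>0$ is equivalent to $(0,X_0)\in G$, which has probability zero or one when $\mu$ is a point mass. □

***Proof of Theorem 2(b).*** If the optimal laws agree, then $\Omega_{\mathcal M}\cap\Omega_{\tilde{\mathcal M}}$ has probability one. It contains paths with $\tau$ arbitrarily close to $T$, and (c) applies to each of them. □

***Proof of Theorem 2(a).*** For $\eta=\infty$, the idle clock has zero cost for every energy. For $\eta<\infty$ we repeat the verification argument of [4] in our class of controls. The function $A^\eta=(h^\eta)^m/w$ satisfies $(A^\eta)'=\frac mph^\eta A^\eta$. Young's inequality gives

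$$\frac d{dt}\big(A_t^\eta\,\mathbb EX_t\big)+\mathbb E\frac{X_tu_t^p}{pw_t}\ge a_tA_t^\eta,\qquad\text{with equality for }u=h^\eta. \tag{20}$$

If $\eta>0$, then $A^\eta_T=1/\eta$, and integration yields
$$J(u)+\mathbb EX_T/\eta\ge A_0^\eta\,\mathbb EX_0+\int_0^TaA^\eta dt,$$
with equality for $h^\eta$. So $h^\eta$ has finite cost and is optimal for $\nu_\eta$.

If $X_T=0$, letting $\eta\downarrow0$ gives $J(u)\ge A^0_0\mathbb EX_0+\int_0^TaA^0dt$. Integrating the equality in (20) over $[0,t]$ and discarding $A_t^0\mathbb EX_t\ge0$ shows that $J(h)$ is at most this bound. Thus $h$ is optimal for $\nu_0=\delta_0$, and the value is finite exactly when $A^0$ is integrable.

Now fix $\eta<\infty$ and $\tilde m\in(0,m)$. Put $\tilde p=\tilde m+1$ and $H_t=\int_0^th^\eta ds$. Define $\tilde w$ by (5) with exponent $\tilde m$ and $u=h^\eta$. Then $\tilde w^{1/\tilde m}$ is a constant multiple of $(e^{-H/\tilde p})'$, so it is integrable. Since $h^\eta$ solves (4) for $(\tilde m,\tilde w)$, it belongs to the family (3) of that energy, with some parameter $\tilde\eta$. It is therefore optimal for that energy as well.

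It remains to check that its cost is finite. This is automatic if $\tilde\eta>0$. If $\tilde\eta=0$, then $H_T=\infty$, so $\eta=0$. In that case (5) gives
$$\tilde A^0=h_0^{\tilde m}e^{\tilde mH/\tilde p}\le h_0^{\tilde m}e^{mH/p}=h_0^{\tilde m-m}A^0,$$
which is integrable because $\mathcal M$ has finite value. By Theorem 1, the two models have the same optimal law. □
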